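# The Variance Needed by Thompson Sampling for Real-Valued Combinatorial Pure Exploration of Multi-Armed Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much noise the GenTS-Explore algorithm of Nakamura and Sugiyama must add to its sample means in order to be correct. The algorithm searches for the best action in a finite set $\mathcal A\subset\mathbb R^d$ by pulling one of $d$ arms at a time, and its Thompson samples have variance proportional to $\log|\mathcal A|$. We show that this variance is too small. There are binary action sets on which the algorithm returns a wrong action with probability tending to one, for any fixed nondegenerate sub-Gaussian noise law. The same holds for the TS-Explore algorithm of Wang and Zhu. We then determine the factor by which the variance must be inflated. If two actions differ in at most $w$ coordinates, the worst-case factor is $\min\{w,|\mathcal A|\}$ up to logarithms. This holds for the naive arm selection strategy in general, and for the R-CPE-MAB arm selection strategy when the actions are binary or $|\mathcal A|\ge w$. We also prove sample complexity bounds for the inflated algorithm.

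## 1 Introduction

In combinatorial pure exploration of the multi-armed bandit (CPE-MAB), a player samples $d$ arms with unknown means $\boldsymbol\mu$ and must find the maximizer of $\boldsymbol\mu^\top\boldsymbol\pi$ over an action set $\mathcal A\subseteq\{0,1\}^d$ (S. Chen et al. 2014; Gabillon et al. 2016; L. Chen et al. 2017). The real-valued version (R-CPE-MAB) allows any finite $\mathcal A\subset\mathbb R^d$. An algorithm is $\delta$-correct if its error probability is at most $\delta$ on every instance.

Wang and Zhu (2022) proposed TS-Explore for the CPE-MAB, and Nakamura and Sugiyama (2023a) extended it to the R-CPE-MAB as GenTS-Explore. Both algorithms add independent Gaussian noise to the sample means, and stop when the noise no longer changes the best action. Their guarantees rest on the cancellation of estimation errors across arms, which is meant to allow a variance proportional to $\log|\mathcal A|$. Both proofs obtain this cancellation by treating the numbers of pulls as fixed. The algorithms, however, choose these numbers from the data. We therefore ask: *how large must the variance be for GenTS-Explore to be $\delta$-correct?*

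Existing results do not settle this question. Adaptive sampling is known to bias sample means downward (Nie et al. 2018; Shin, Ramdas, and Rinaldo 2019). A sampling rule designed for the purpose can make the error of a linear estimate $\sqrt d$ times larger than under a fixed design (Lattimore and Szepesvári 2020, Exercise 20.2; Khamaru et al. 2021; Lattimore 2023; Lin et al. 2023). These results show that the proofs have a gap, but not that the algorithms ever err. Closest in spirit is the work of Hamidi and Bayati (2020), who showed that linear Thompson sampling needs an inflated variance for regret minimization. Their construction changes the available actions over time. In our problem the action set is fixed, every arm is always available, and the stopping test tends to request more samples of an underestimated action.

In this paper, we show that GenTS-Explore biases its own estimates enough to fail. We construct instances on which its error probability tends to one, even after the variance is multiplied by $d/\mathrm{polylog}(d)$. The main upper-bound theorems of both papers are therefore false as stated. We also show that a larger inflation cannot restore their stated sample complexity. Algorithms that draw fresh samples in phases (L. Chen et al. 2017; Fiez et al. 2019; Katz-Samuels et al. 2020) or use self-normalized bounds (Xu, Honda, and Sugiyama 2018) are not affected.

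In addition, we prove a matching upper bound. Known time-uniform inequalities allow for adaptivity at a cost proportional to the number of arms involved (Abbasi-Yadkori, Pál, and Szepesvári 2011; Kaufmann and Koolen 2021). We show that, under the naive strategy, all the numbers of pulls are determined by a labelled forest on $\mathcal A$. The cost is then at most proportional to $|\mathcal A|$, however many arms there are.

## 2 Problem Formulation

In this section, we fix the model and the family of algorithms. The $j$-th pull of arm $s\in[d]$, denoted by $(j,s)$, returns $\mu_s+\xi_{s,j}$. The variables $\xi_{s,j}$ are independent, centered and $R$-sub-Gaussian. We write $\bar\xi_s(n)=\frac1n\sum_{j\le n}\xi_{s,j}$.

Round $t$ begins when $t$ pulls have been made. The *count* $T_s(t)$ is the number of these pulls given to arm $s$, and $\hat{\boldsymbol\mu}(t)$ is the vector of sample means. We put $\|\boldsymbol y\|_t^2=\sum_s y_s^2/T_s(t)$, and often omit the argument $t$.

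Let $N=|\mathcal A|\ge2$, and let the *width* $w$ be the largest number of coordinates in which two actions differ. The best action is $\boldsymbol\pi^*$, and $\Delta_{\boldsymbol\pi}=\boldsymbol\mu^\top(\boldsymbol\pi^*-\boldsymbol\pi)$.

Fix $0<\delta\le q\le0.1$, and define $\phi$ by $\Pr[\mathcal N(0,1)\ge\phi]=q$. For an *inflation* $\kappa\ge1$, set
$$
C(t)=\frac{4R^2}{\phi^2}\log\frac{12(Nt)^{2\kappa}}{\delta},\qquad 
M(t)=\left\lceil\frac1q\log\frac{12N^2t^2}{\delta}\right\rceil .
$$

> **GenTS-Explore($\kappa$).** Pull every arm once. Then, in rounds $t=d,d+1,\dots$:
>
> 1. Find the *leader* $\hat{\boldsymbol\pi}\in\arg\max_{\boldsymbol\pi\in\mathcal A}\hat{\boldsymbol\mu}^\top\boldsymbol\pi$.
> 2. For $i\le M(t)$, draw $\theta^i_s\sim\mathcal N(\hat\mu_s,C(t)/T_s)$ independently. Find the *sampled action* $\tilde{\boldsymbol\pi}^i=\arg\max_{\boldsymbol\pi\in\mathcal A}\boldsymbol\theta^{i\top}\boldsymbol\pi$, and put $\tilde\Delta^i=\boldsymbol\theta^{i\top}(\tilde{\boldsymbol\pi}^i-\hat{\boldsymbol\pi})$.
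> 3. If every sampled action equals the leader, return it.
> 4. Otherwise, let the *challenger* $\tilde{\boldsymbol\pi}$ be the sampled action with the largest $\tilde\Delta^i$, and put $\boldsymbol y=\tilde{\boldsymbol\pi}-\hat{\boldsymbol\pi}$. Among the arms with $y_s\ne0$, pull one that minimizes $T_s$ (the *naive strategy*) or $T_s(T_s+1)/y_s^2$ (the *R-CPE-MAB strategy*).

The published GenTS-Explore is the case $\kappa=1$. On binary action sets the two strategies coincide. There, the choice $\kappa=1$, $R=1/2$ is TS-Explore, up to a shift of the round index by one.

Nakamura and Sugiyama (2023a) measure hardness by the G-gap $\Delta_{(s)}=\min_{\boldsymbol\pi:\pi_s\ne\pi^*_s}\Delta_{\boldsymbol\pi}/|\pi_s^*-\pi_s|$ and the sums $\mathbf H^{\rm N}=\sum_sU_s/\Delta_{(s)}^2$ and $\mathbf H^{\rm R}=\sum_sV_s/\Delta_{(s)}^2$. Here
$$
U_s=\max\frac{\|\boldsymbol\pi-\boldsymbol\pi'\|_2^2}{|\pi^*_s-\pi_s|^2},\qquad 
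V_s=\max\frac{|\pi_s-\pi'_s|\,\|\boldsymbol\pi-\boldsymbol\pi'\|_1}{|\pi^*_s-\pi_s|^2},
$$
with maxima over $\boldsymbol\pi,\boldsymbol\pi'\in\mathcal A$ such that $\pi_s\ne\pi^*_s$. For fixed $\delta$ and $q$, their theorems assert $\delta$-correctness at $\kappa=1$, with $R^2\mathbf H^{\rm N}$ or $R^2\mathbf H^{\rm R}$ pulls up to logarithmic factors.

Their lower bound uses $\mathrm{Low}(\mathcal A)$. This is the infimum of $\sum_s\tau_s$ over positive vectors $\boldsymbol\tau$ with $\sum_s(\pi^*_s-\pi_s)^2/\tau_s\le\Delta_{\boldsymbol\pi}^2$ for all $\boldsymbol\pi\in\mathcal A$.

### Technical Assumptions

We assume that $\boldsymbol\pi^*$ is unique and that no coordinate is constant on $\mathcal A$. The original algorithms leave ties unspecified. We break ties between arms by the smallest index, and our results hold for every numbering of the arms. Ties between leaders may be broken arbitrarily. Ties under a Thompson sample have probability zero, so the challenger differs from the leader almost surely.

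## 3 Lower Bound on the Variance

In this section, we show that a small inflation makes the algorithm incorrect and a large one makes it slow. All proofs are in the appendix. Throughout this section, $k$ is a large integer and $\lambda=\lceil\log k\rceil$.

### Failure under a Small Inflation

**Theorem 1.** *Fix $\delta,q,R$ and a centered $R$-sub-Gaussian law $P$ of positive variance. For every large $k$, there are an action set $\mathcal A_k\subset\{0,1\}^d$ with $N\le2k$ and $d\le3k\lambda^8$, and a mean vector $\boldsymbol\mu$, with the following property. If every $\xi_{s,j}$ has law $P$, then*
$$
\inf_{1\le\kappa\le k/\lambda^6}\Pr\big[\text{GenTS-Explore}(\kappa)\text{ stops and returns an action other than }\boldsymbol\pi^*\big]\longrightarrow1\qquad(k\to\infty).
$$

One may take $P=\mathcal N(0,R^2)$, so the failure does not come from a misspecified noise model. It also occurs with bounded rewards and with very large action sets.

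**Corollary 2.** *Fix $\delta$ and $q$.*

*(a) The error probability of TS-Explore tends to one along a sequence of instances with rewards in $[0,1]$.*

*(b) The error probability of GenTS-Explore(1) tends to one along a sequence of Gaussian instances with $2^{\Omega(d/\log^{13}d)}$ binary actions.*

Below, we describe the instance informally, identifying a binary action with its set of arms. The best action is a set $B$ of $2k$ arms, and the runner-up is a disjoint set $W$. Half of the arms of $B$ are also actions on their own, which we call *singletons*. The remaining actions are *decoys*: disjoint sets of arms with a low total mean, whose size gives them a large Thompson variance.

At first, the challenger is always a decoy. Hence $B$ and $W$ are sampled as whole sets only while they lead. Each soon becomes underestimated and then stays so, as in the "hot stove effect" of Denrell and March (2001).

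The singletons then lead in turn. An arm with a high sample mean is pulled until that mean falls, while an arm with a low sample mean is left alone. The errors of the $k$ singletons no longer cancel, and they add up to $-\Omega(k)$. The Thompson noise on $B$ is only about $\sqrt{\kappa k}$, up to logarithms, so $B$ is never considered again.

The bias could still be erased if the singletons later became challengers. A second family of smaller decoys prevents this until the algorithm stops.

### Cost of a Large Inflation

**Proposition 3.** *Take $\mathcal A_k$ and $\boldsymbol\mu$ from Theorem 1, with noiseless rewards. Then $R^2\mathbf H^{\rm N}$ and $R^2\mathbf H^{\rm R}$ are at most $9k\lambda^{17}$. For every $\kappa\ge1$, GenTS-Explore($\kappa$) makes more than $256\kappa k\lambda^2$ pulls with probability at least $1-\delta$.*

Thus no choice of $\kappa$ based on $(\mathcal A,\delta,q)$ recovers the published guarantee. If $\kappa\le k/\lambda^6$, the algorithm is not $\delta$-correct on $\mathcal A_k$. Otherwise, it exceeds the published sample complexity by a factor $d/\mathrm{polylog}(d)$.

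## 4 GenTS-Explore with an Inflated Variance

In this section, we show which inflation suffices. We first bound the number of count vectors that each strategy can produce, and then derive correctness and sample complexity.

### Count Vectors of the Arm Selection Strategies

Let $K=\min\{w,N\}$ for the naive strategy, and $K=\min\{w,N^2\}$ for the R-CPE-MAB strategy.

**Proposition 4.** *Suppose that each pull after initialization is made by applying the strategy to an arbitrary pair of distinct actions. Fix $t$ and a difference $\boldsymbol y$ of two actions. Over all sequences of pairs, the vector $(T_s(t))_{s:y_s\ne0}$ takes at most $(Nt)^K$ values.*

For a given pair, either strategy works through a fixed list of pulls. The counts therefore depend only on how far each pair has advanced in its list. For the naive strategy, every cycle of pairs contains a redundant one, so a forest of pairs is enough.

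### Sample Complexity Upper Bounds

For distinct actions, let $\boldsymbol z=(\boldsymbol\pi-\boldsymbol\pi')/(\Delta_{\boldsymbol\pi}+\Delta_{\boldsymbol\pi'})$. Taking maxima over all such vectors, define
$$
\mathbf J^{\rm N}=\sum_{s=1}^d\max_{\boldsymbol z:z_s\ne0}\|\boldsymbol z\|_2^2,\qquad 
\mathbf J^{\rm R}=\sum_{s=1}^d\max_{\boldsymbol z}|z_s|\,\|\boldsymbol z\|_1 .
$$
For binary actions, these are close to the complexity measure of Gabillon et al. (2016). We write $\mathbf J$ for the quantity that corresponds to the strategy in use.

**Theorem 5.** *Let $\kappa\ge\max\{1,(K+2)/4\}$ and $\Gamma=\log\big(N\kappa(d+R^2\mathbf J)\log\frac1\delta\big)$. With probability at least $1-\delta$, GenTS-Explore($\kappa$) returns $\boldsymbol\pi^*$ after at most*
$$
d+\mathcal O\left(R^2\mathbf J\,\frac{(\log\frac1\delta+\kappa\Gamma)(\log\frac1\delta+\Gamma)}{\log\frac1q}\right)
$$
*pulls. For $q=\delta$, this is $d+\mathcal O\big(R^2\mathbf J(\log\frac1\delta+\kappa\Gamma^2)\big)$.*

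#### Comparison to the Lower Bound

Fix $\delta$ and $q$. Let $\kappa^*(w,N)$ be the infimum of the numbers $\kappa_0\ge1$ such that every $\kappa\ge\kappa_0$ gives a $\delta$-correct algorithm on all action sets with width at most $w$ and size at most $N$. Put $m=\min\{w,N\}$. Theorem 5 and Theorem 1, applied with the largest $k$ such that $3k\lambda^8\le m$, answer our question.

**Corollary 6.** *For the naive strategy,*
$$
\Omega\big(m/\log^{14}m\big)\le\kappa^*(w,N)\le\mathcal O(m)\qquad(m\to\infty).
$$
*The same holds for the R-CPE-MAB strategy if $N\ge w$ or if only binary action sets are considered.*

#### Comparison with the Published Bounds

The inflation does not multiply the leading term in $\log\frac1\delta$. By the next proposition, that term is never of larger order than the published one.

**Proposition 7.** *We have $\mathbf J^{\rm N}\le\min\{\mathbf H^{\rm N},\,d\,\mathrm{Low}(\mathcal A)\}$ and $\mathbf J^{\rm R}\le\min\{\mathbf H^{\rm R},\,\sqrt d\,\mathrm{Low}(\mathcal A)\}$.*

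#### Comparison between the Two Strategies

Under the naive strategy, Proposition 4 and a union bound keep $|(\hat{\boldsymbol\mu}-\boldsymbol\mu)^\top\boldsymbol y|^2/\|\boldsymbol y\|_t^2$ of order at most $N\log(Nt)$, however the pairs are chosen. The R-CPE-MAB strategy can produce a much larger bias.

**Proposition 8.** *For standard Gaussian noise, there are action sets with $N=2n+2$ and $d=n^2$, a difference $\boldsymbol y$ of two actions, and an adaptive choice of pairs with the following property. At a round $t\le2d$, the R-CPE-MAB strategy gives $|(\hat{\boldsymbol\mu}-\boldsymbol\mu)^\top\boldsymbol y|^2=\Omega(N^2)\|\boldsymbol y\|_t^2$ with probability tending to one as $n\to\infty$.*

The pairs in this proposition are not chosen by Thompson sampling. We do not know whether GenTS-Explore itself can create this much bias.

## 5 Conclusion

We showed that GenTS-Explore and TS-Explore are not $\delta$-correct with their published variances. We determined the necessary inflation up to logarithmic factors and proved sample complexity bounds for the inflated algorithm. One case remains open: for the R-CPE-MAB strategy on non-binary action sets with $N<w$, our bounds on the inflation are $N/\mathrm{polylog}(N)$ and $\min\{w,N^2\}$.

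The counterexample is asymptotic, and we have not optimized its logarithmic factors. It does not imply errors on the small instances used in the published experiments. The CombGapE algorithm (Nakamura and Sugiyama 2023b) also uses a fixed-design confidence radius, but it chooses its challenger differently and we have not analyzed it.

## Appendix A: Proof of Theorem 1

We first prove a deterministic lemma. It says that pulling the currently best arm can hardly raise the sum of the sample means, even when other pulls are interleaved.

**Lemma 9.** *Let $S$ be a set of arms, and let $1\le n_s\le T_s$ for $s\in S$. Suppose that $|\bar\xi_s(j)|\le h$ for all $s\in S$ and $j\le T_s$. Suppose also that each pull $(j,s)$ with $s\in S$ and $n_s<j\le T_s$ was made when $s$ had the largest average noise in $S$. Then*
$$\sum_{s\in S}\bar\xi_s(T_s)\le\sum_{s\in S}\bar\xi_s(n_s)+2h.$$

*Proof.* It suffices to show that the nonempty intervals $[\bar\xi_s(n_s),\bar\xi_s(T_s))\subset[-h,h]$ are disjoint. Suppose that two of them contain a number $x$. Each of the two arms has a last pull that takes its average from at most $x$ to above $x$. That pull comes after the arm's $n_s$-th pull, and the average stays above $x$ afterwards. Just before the later of the two pulls, the pulled arm had average at most $x$ and the other had average above $x$. This contradicts the hypothesis. ∎

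Now we prove the theorem. By rescaling, assume $R=1$. For use in Corollary 2, we allow any deterministic schedules $C$ and $M$ such that, for some $\kappa\in[1,k/\lambda^6]$ and all $d\le t\le k^3$,
$$
16\kappa\lambda\le\phi^2C(t)\le33\kappa\lambda,\qquad 4\lambda/q\le M(t)\le k. \tag{1}
$$
All estimates are for large $k$, uniformly over such schedules. In particular, $C\ge1$.

**Step (1): The instance.** Let $L=\lambda^4$ and $g=\sqrt{k/\lambda}$. Partition the arms into:

- two sets $S$ and $S'$ of size $k$, whose union is $B$;
- a set $W$ of size $2k$;
- $\lambda^2$ *small decoys* of size $2k$;
- $\lambda^2$ *large decoys* of size $2k\lambda^6$.

The actions are $B$, $W$, the decoys, and the singletons $\{s\}$ for $s\in S$. Then $k\le N\le2k$ and $e^2k\le d\le3k\lambda^8$. Hence $2\lambda\le\log(Nt)\le4\lambda+\log2$ for $d\le t\le k^3$, and GenTS-Explore($\kappa$) satisfies (1).

For a set $D$ of arms, write $\mu(D)=\sum_{s\in D}\mu_s$. Define $\hat\mu(D)$ and $\theta^i(D)$ in the same way, and put $v(D)=\sum_{s\in D}1/T_s$. Fix a constant $b\ge0$ and take any $\boldsymbol\mu$ with
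$$
\mu_s=b\ \ (s\in S),\qquad\mu(B)=2g,\qquad\mu(W)=g,\qquad\mu(F)=-5\sqrt{\lambda|F|/L}\ \text{ for each decoy }F.
$$
The unique best action is $B$. The choice $b=0$ is enough for Theorem 1.

Order the pulls $(j,s)$ lexicographically. In each round, the algorithm makes the first pull not yet made among the arms on which the leader and the challenger differ. Call a positive count vector on $D$ *cyclic* if it counts an initial segment of this order restricted to $D$. A cyclic vector is determined by its sum.

If $D$ is $S'$, $W$, a decoy or a singleton, then every action contains $D$ or is disjoint from it. The counts on such a set are therefore always cyclic. This need not hold for $B$.

**Step (2): Six random events.** Fix an integer $\ell$, independent of $k$. Choose $a>0$ with $P((-\infty,-a])>0$, and let $p=\frac12P((-\infty,-a])^\ell$. Statements about rounds below refer to all rounds $t\le k^3$ that are reached.

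- $\mathcal F_1$: If $D$ is $S'$ or an action, and $\boldsymbol n$ is a cyclic vector on $D$ with sum at most $k^3$, then $|\sum_{s\in D}\bar\xi_s(n_s)|\le4\sqrt{\lambda\sum_{s\in D}1/n_s}$.
- $\mathcal F_2$: In every round, $|\theta^i(D)-\hat\mu(D)|\le4\sqrt{\lambda Cv(D)}$ for all $i$ and all actions $D$.
- $\mathcal F_3$: For every round, every $i$ and each of the two sizes, some decoy $F$ of that size has $\theta^i(F)-\hat\mu(F)\ge(3\phi+1)\sqrt{Cv(F)}$.
- $\mathcal F_4$: In every round, some $i$ has $\theta^i(W)-\hat\mu(W)\ge\phi\sqrt{Cv(W)}$.
- $\mathcal F_5$: For each $D\in\{B,W\}$, there is $\ell_D\le\ell$ with $\sum_{s\in D}\bar\xi_s(\ell_D)\le-3g$.
- $\mathcal F_6$: At least $pk$ arms $s\in S$ have $\xi_{s,1},\dots,\xi_{s,\ell}\le-a$.

The events $\mathcal F_1$ and $\mathcal F_2$ consist of $\mathcal O(k^5)$ inequalities, each failing with probability at most $2k^{-8}$. Note that $\mathcal F_1$ involves only deterministic count vectors.

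Given the past, the normalized Thompson noises of disjoint sets are independent standard Gaussians. Hence $\Pr[\neg\mathcal F_3]\le2k^4e^{-\Omega(\lambda^2)}$ and $\Pr[\neg\mathcal F_4]\le k^3e^{-4\lambda}$. The law of large numbers gives $\Pr[\mathcal F_6]\to1$.

Let $\varepsilon_\ell$ be the probability that a centered Gaussian random walk stays nonnegative for $\ell$ steps. The variables $|D|^{-1/2}\sum_{s\in D}\xi_{s,j}$, for $j\le\ell$, converge in law to independent identically distributed Gaussians. Since $g=o(\sqrt k)$, we get $\limsup_k\Pr[\neg\mathcal F_5]\le2\varepsilon_\ell$.

We have $\varepsilon_\ell\to0$ as $\ell\to\infty$. It therefore suffices to show, for each fixed $\ell$ and large $k$, that the algorithm errs whenever all six events hold. We assume them from now on.

**Step (3): The decoys.** By $\mathcal F_1$, every action $D\ne B$ satisfies
$$
|\hat\mu(D)-\mu(D)|\le4\sqrt{\lambda v(D)}. \tag{2}
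$$
Applying this to a singleton shows that the leader's empirical value is always at least $-4\sqrt\lambda$. We record two consequences.

*(D1) A leading decoy contains an arm with count below $L$.* Otherwise, (2) gives $\hat\mu(F)\le-\sqrt{\lambda|F|/L}<-4\sqrt\lambda$.

*(D2) Suppose that all counts in the decoys of one size are at most $\kappa L$. Then, for every $i$, some decoy $F$ of that size has $\theta^i(F)\ge\sqrt{Cv(F)}$.* Indeed, each of these decoys has $v(F)\ge|F|/(\kappa L)$. By (2) and (1),
$$\hat\mu(F)\ge-9\sqrt{\kappa\lambda v(F)}\ge-3\phi\sqrt{Cv(F)},$$
and the claim follows from $\mathcal F_3$.

Call a pull of $s\in S$ *greedy* if it is made while $\{s\}$ is the leader. The arms of $S$ have equal means, so a greedy pull goes to an arm with the largest average noise in $S$. We will apply Lemma 9 to greedy pulls, with $h=4\sqrt\lambda$.

**Step (4): The bias builds up.** Let $x=4\sqrt{\lambda/L}=o(1)$. Let $t_1$ be the first round with $\max_{s\in S}\bar\xi_s(T_s)\le x$, and put $t_1=\infty$ if there is none. We prove by induction that all sampled actions in rounds $t<t_1$ are decoys, and that the following conditions hold in rounds $t\le t_1$:

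1. All counts are at most $L$.
2. All counts in $W$ are at most $\ell_W$.
3. Every non-greedy pull $(j,s)$ made in $B$ has $j\le\ell_B$.

The conditions hold after initialization. Condition 1 also keeps $t\le dL<k^3$.

Consider a round $t<t_1$. Let $\boldsymbol n$ be the cyclic vector on $B$ that ends at the lexicographically last non-greedy pull made in $B$. All earlier challengers were decoys. Hence each non-greedy pull in $B$ after initialization was made while $B$ led, and was then the first missing pull in $B$. It follows that all pulls counted by $\boldsymbol n$ have been made, and that all other pulls in $B$ were greedy. By Lemma 9 and $\mathcal F_1$,
$$
\hat\mu(B)\le2g+4\sqrt{2\lambda k}+8\sqrt\lambda .
$$

Together with (2) and $\mathcal F_2$, this gives $\theta^i(D)\le\mathcal O(\sqrt{\lambda Ck})$ for every action $D$ that is not a decoy. By (D2) and condition 1, some large decoy has
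$$\theta^i(F)\ge\sqrt{2Ck\lambda^6/L}=\lambda\sqrt{2Ck},$$
which is larger. So all sampled actions in this round are decoys.

If the algorithm continues, the leader and the challenger are disjoint, and the pulled arm has the least count in their union. There are four cases.

- *A singleton $\{s\}$ leads.* Then $\bar\xi_s(T_s)>x$, so $T_s<L$ by $\mathcal F_1$.
- *A decoy leads.* By (D1), the pulled arm has count below $L$.
- *$W$ leads.* If all its counts were $\ell_W$, then $\mathcal F_5$ would give $\hat\mu(W)\le-2g<-4\sqrt\lambda$. So the pulled arm has count below $\ell_W$.
- *$B$ leads.* Suppose that all its counts were at least $\ell_B$. By condition 3, the counts in $S'$ would equal $\ell_B$, and Lemma 9 would apply with $n_s=\ell_B$. This would give $\hat\mu(B)\le-g+8\sqrt\lambda<-4\sqrt\lambda$. So the pulled arm has count below $\ell_B$.

An arm of $W$ is pulled only in the third case, and a non-greedy pull in $B$ occurs only in the fourth. This completes the induction.

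If the algorithm stops before $t_1$, it returns a decoy and we are done. Otherwise, $t_1$ is finite. Before $t_1$, a greedy pull requires positive average noise. By condition 3, the arms in $\mathcal F_6$ therefore keep counts at most $\ell$ and averages at most $-a$. Thus
$$
\sum_{s\in S}\bar\xi_s(T_s(t_1))\le xk-apk. \tag{3}
$$

**Step (5): The bias survives.** For $t_1\le t\le k^3$, we prove two statements by induction. All pulls in $B$ since $t_1$ are greedy, and all counts in small decoys are at most $\kappa L$. Both hold at $t_1$.

Suppose that they hold in round $t$. By (3), Lemma 9, and $\mathcal F_1$ applied to $S'$,
$$
\hat\mu(B)\le2g+xk-apk+8\sqrt\lambda+4\sqrt{\lambda k}\le-apk/2 .
$$
So $B$ is not the leader. Moreover, $4\sqrt{2\lambda Ck}=\mathcal O(\lambda\sqrt{\kappa k})=o(k)$, so $\theta^i(B)<0$ for every $i$.

Every singleton has $\theta^i_s\le\mathcal O(\sqrt{\lambda C})$. By (D2), some small decoy has
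$$\theta^i(F)\ge\sqrt{2Ck/(\kappa L)}\ge\lambda\sqrt{2C}.$$
Consequently, every sampled action is $W$ or a decoy, and any pull in $B$ in this round is greedy.

Suppose that the algorithm continues, with leader $D$ and challenger $D'$. Put $\eta=8\sqrt{\lambda C(v(D)+v(D'))}$. We claim that $\eta>g/5$.

Assume otherwise. By (2) and $\mathcal F_2$, the empirical and sampled values of $D$ and $D'$ are within $g/5$ of their true values. Every action other than $B$ and $W$ has true value at most $b\le g/5$.

- If $W\in\{D,D'\}$, then $W$ strictly beats the other member of the pair under $\hat{\boldsymbol\mu}$ and under every $\boldsymbol\theta^i$. That member can be neither the leader nor the challenger, a contradiction.
- If $W\notin\{D,D'\}$, then $\mathcal F_4$, (2) and (1) give an $i$ with $\theta^i(W)\ge g$. Hence $\tilde\Delta^i\ge3g/5$. But $\hat\mu(D')\le\hat\mu(D)$ and $\mathcal F_2$ give $\max_i\tilde\Delta^i\le\eta\le g/5$, again a contradiction.

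This proves the claim. The sets $D$ and $D'$ are disjoint, and the pulled arm has the least count $T$ in their union. Therefore,
$$
T\le\frac{|D|+|D'|}{v(D)+v(D')}\le\frac{1600\lambda C(|D|+|D'|)}{g^2}=\mathcal O(\kappa\lambda^3)\,\frac{|D|+|D'|}{k}. \tag{4}
$$

Suppose that the pulled arm lies in a small decoy. If a decoy leads, then $T<L$ by (D1). Otherwise, $D$ is $W$ or a singleton and $D'$ is that small decoy. Then $|D|+|D'|\le4k$, and (4) gives $T+1\le\kappa L$. This completes the induction.

**Step (6): The algorithm stops.** By Step (4) and inequality (4), all counts stay $\mathcal O(\kappa\lambda^9)=\mathcal O(k\lambda^3)$. Their sum is $\mathcal O(k^2\lambda^{11})<k^3$, so round $k^3$ is never reached. The algorithm thus stops and returns a sampled action. By Steps (4) and (5), no sampled action is ever $B$. ∎

## Appendix B: Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2(a).* Take $R=1/2$, and let $P$ be uniform on $\{\pm1/4\}$. After rescaling to $R=1$, the schedules of TS-Explore satisfy (1).

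Split $B$ into $S$ and $S'$, and split $W$ and each decoy into two equal halves. In the original units, give the arms of each first half the mean $1/2$. The totals required in Step (1) are then met by giving the arms of each second half a mean $-1/2+o(1)$. For large $k$, the rewards lie in $[0,1]$ on the first halves and in $[-1,0]$ on the second halves.

For each arm $s$ in a second half, negate its rewards and replace $\pi_s$ by $1-\pi_s$ in every action. This preserves all differences of action values and the sets of arms on which two actions differ. Since the Thompson noise is symmetric, the law of the run is unchanged. All rewards now lie in $[0,1]$. ∎

*Proof of Corollary 2(b).* Take $R=1$ and $P=\mathcal N(0,1)$. Add $r=\lfloor k/\lambda^5\rfloor$ arms of mean $-k$, and make each nonempty set of new arms an action. There are now $2^{\Omega(d/\log^{13}d)}$ actions.

Up to round $k^3+r$, the published schedules satisfy $\phi^2C=(8\log2+o(1))r$ and $M=\Theta(r)$. Thus (1) holds with the parameter $\kappa=r/(3\lambda)$.

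With probability $1-o(1)$, the first rewards of the new arms are below $-k/2$, and so are all Thompson samples based on those rewards in these rounds. On $\mathcal F_1\cap\mathcal F_2$, each new action then loses to a singleton in every comparison, and no new arm is pulled again. The run on the old arms is the one analyzed in Appendix A. ∎

*Proof of Proposition 3.* Take $R=1$. Every G-gap is at least $g$, and $U_s,V_s\le d$. So $\mathbf H^{\rm N},\mathbf H^{\rm R}\le d^2/g^2\le9k\lambda^{17}$.

Without noise, $B$ always leads. The Cauchy–Schwarz inequality gives $v(B)+v(W)\ge16k^2/t$. Also, $\phi^2C(t)\ge16\kappa\lambda$ for all $t\ge d$ and $\kappa\ge1$. Hence $\phi^2C\,(v(B)+v(W))\ge g^2$ whenever $t\le256\kappa k\lambda^2$.

In such a round, each Thompson sample prefers $W$ to $B$ with probability at least $q$. The algorithm therefore stops with probability at most $(1-q)^{M(t)}\le\delta/(12t^2)$. Summing over $t$ completes the proof. ∎

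## Appendix C: Proof of Proposition 4

Each count lies in $\{1,\dots,t\}$, which gives the bound $t^w$. For the bounds in terms of $N$, we count the entire vector $\boldsymbol T(t)$.

For a pair $e=\{\boldsymbol\pi,\boldsymbol\pi'\}$, list the pulls $(j,s)$ with $\pi_s\ne\pi'_s$. Sort them by $j$ for the naive strategy, or by $j(j-1)/(\pi_s-\pi'_s)^2$ for the R-CPE-MAB strategy, breaking ties by $s$. Given $e$, the strategy makes the first missing pull in this list.

Let $I_e$ be the initial segment of the list that ends at the last pull made for $e$, and let $I_e=\emptyset$ if $e$ was never used. Every pull in $I_e$ has been made, and every pull made for $e$ lies in $I_e$. So the pulls made so far are exactly the initial pulls together with $\bigcup_eI_e$.

Each $I_e$ is determined by $e$ and its size, which is at most $t$. This gives at most $(t+1)^{\binom N2}\le(Nt)^{N^2}$ count vectors.

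For the naive strategy, all the lists are restrictions of the same lexicographic order. View the used pairs as the edges of a graph on $\mathcal A$. If the graph contains a cycle, let $e$ be the edge of the cycle whose segment ends earliest in this order.

Take $(j,s)\in I_e$. Coordinate $s$ differs at the two ends of $e$, so it also differs at the two ends of another edge $f$ of the cycle. Since $I_f$ ends no earlier than $I_e$, it contains $(j,s)$. Deleting $e$ therefore leaves the union unchanged.

Repeating this deletion leaves a forest. Root each of its trees. Each action is then either a root or is described by its parent and one segment size. That is at most $1+(N-1)t\le Nt$ choices per action, and at most $(Nt)^N$ count vectors. ∎

## Appendix D: Proof of Theorem 5

Once the first event below is justified, the argument follows the optimism approach of Wang and Zhu (2022). Put
$$\beta(t)^2=2C(t)\log\frac{12N^2t^2M(t)}{\delta}.$$
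Since $\phi^2\le2\log(1/q)\le2\log(1/\delta)$, we have $\phi\sqrt C\le\beta$. Consider three events, each required in all rounds and for all differences $\boldsymbol y$ of two actions:

- $\mathcal E_0$: $|(\hat{\boldsymbol\mu}-\boldsymbol\mu)^\top\boldsymbol y|\le\phi\sqrt C\,\|\boldsymbol y\|_t$.
- $\mathcal E_1$: $|(\boldsymbol\theta^i-\hat{\boldsymbol\mu})^\top\boldsymbol y|\le\beta\|\boldsymbol y\|_t$ for every $i$.
- $\mathcal E_2$: $\boldsymbol\theta^{i\top}(\boldsymbol\pi^*-\hat{\boldsymbol\pi})\ge\Delta_{\hat{\boldsymbol\pi}}$ for some $i$.

### A Useful Lemma

**Lemma 10.** $\Pr[\mathcal E_0\cap\mathcal E_1\cap\mathcal E_2]\ge1-\delta$.

*Proof.* Fix $t$, $\boldsymbol y$ and a deterministic count vector $\boldsymbol n$. The sum $\sum_sy_s\bar\xi_s(n_s)$ is sub-Gaussian with variance proxy $R^2\sum_sy_s^2/n_s$. So it violates the bound in $\mathcal E_0$ with probability at most
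$$2e^{-\phi^2C/(2R^2)}=\frac{\delta^2}{72(Nt)^{4\kappa}}.$$
By Proposition 4, at most $N^2(Nt)^K$ such sums can occur in round $t$. Since $4\kappa\ge K+2$, the failure probability in that round is at most $\delta/(72t^2)$.

Given the past, a Gaussian tail bound and a union bound show that $\mathcal E_1$ fails in round $t$ with probability at most $\delta/(6t^2)$.

Given a past in which the inequalities of $\mathcal E_0$ hold in round $t$, each sample satisfies the inequality of $\mathcal E_2$ with probability at least $q$. All samples fail it with probability at most $(1-q)^{M(t)}\le\delta/(12t^2)$. Summing the three bounds over $t$ proves the lemma. ∎

### Correctness and Sample Complexity

Assume the three events. By $\mathcal E_2$, the algorithm cannot stop with a suboptimal leader.

Consider a round in which it continues. Let $\boldsymbol\theta$ be the sample that gives the challenger, and let $\boldsymbol y=\tilde{\boldsymbol\pi}-\hat{\boldsymbol\pi}$. By $\mathcal E_2$, $\mathcal E_1$ and $\hat{\boldsymbol\mu}^\top\boldsymbol y\le0$,
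$$
\Delta_{\hat{\boldsymbol\pi}}\le\boldsymbol\theta^\top\boldsymbol y\le\beta\|\boldsymbol y\|_t .
$$
Using $\mathcal E_0$ as well,
$$
\Delta_{\tilde{\boldsymbol\pi}}=\Delta_{\hat{\boldsymbol\pi}}-\boldsymbol\mu^\top\boldsymbol y\le(\boldsymbol\theta-\boldsymbol\mu)^\top\boldsymbol y\le2\beta\|\boldsymbol y\|_t .
$$
Thus $\boldsymbol z=\boldsymbol y/(\Delta_{\hat{\boldsymbol\pi}}+\Delta_{\tilde{\boldsymbol\pi}})$ satisfies $9\beta^2\|\boldsymbol z\|_t^2\ge1$.

Let $u$ be the pulled arm. Under the naive strategy, $z_u\ne0$ and $\|\boldsymbol z\|_t^2\le\|\boldsymbol z\|_2^2/T_u$. Under the R-CPE-MAB strategy, every $s$ satisfies
$$
\frac{z_s^2}{2T_s^2}\le\frac{z_s^2}{T_s(T_s+1)}\le\frac{z_u^2}{T_u^2},
$$
so $\|\boldsymbol z\|_t^2\le\sqrt2\,|z_u|\,\|\boldsymbol z\|_1/T_u$.

In both cases, $T_u$ is at most $13\beta^2$ times the $u$-th term of $\mathbf J$. Since $\beta(t)$ is nondecreasing, every round that is reached satisfies
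$$
t\le d+13\beta(t)^2\,\mathbf J. \tag{5}
$$

For $\delta\le q\le0.1$, we have $\phi^2=\Theta(\log\frac1q)$ and $\log M(t)=\mathcal O(\log(Nt/\delta))$. Hence
$$
\beta(t)^2=\mathcal O\left(R^2\,\frac{(\log\frac1\delta+\kappa\log(Nt))(\log\frac1\delta+\log(Nt))}{\log\frac1q}\right).
$$
Using $\log^2t=\mathcal O(\sqrt t)$ in (5) gives $\log(Nt)=\mathcal O(\Gamma)$. Substituting this back into (5) proves the theorem. ∎

## Appendix E: Proofs of Propositions 7 and 8

*Proof of Proposition 7.* Let $\boldsymbol z$ come from $\boldsymbol\pi$ and $\boldsymbol\pi'$, and suppose that $z_s\ne0$. One of the two actions, say $\boldsymbol\pi$, has $\pi_s\ne\pi^*_s$. Then $\Delta_{\boldsymbol\pi}+\Delta_{\boldsymbol\pi'}\ge\Delta_{(s)}|\pi^*_s-\pi_s|$. This gives $\|\boldsymbol z\|_2^2\le U_s/\Delta_{(s)}^2$ and $|z_s|\|\boldsymbol z\|_1\le V_s/\Delta_{(s)}^2$. Summing over $s$ proves the bounds by $\mathbf H^{\rm N}$ and $\mathbf H^{\rm R}$.

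Next, let $\boldsymbol\tau$ be feasible for $\mathrm{Low}(\mathcal A)$, with sum $\rho$. The triangle inequality through $\boldsymbol\pi^*$ gives $\sum_sz_s^2/\tau_s\le1$. Hence $|z_s|\le\sqrt{\tau_s}$ and $\|\boldsymbol z\|_2\le\|\boldsymbol z\|_1\le\sqrt\rho$. It follows that $\mathbf J^{\rm N}\le d\rho$ and $\mathbf J^{\rm R}\le\sqrt\rho\sum_s\sqrt{\tau_s}\le\sqrt d\,\rho$. Taking the infimum over $\boldsymbol\tau$ completes the proof. ∎

*Proof of Proposition 8.* Arrange the arms in an $n\times n$ grid. The actions are the indicators of the rows, the negatives of the indicators of the columns, and $\pm\boldsymbol1$. Choose any $\boldsymbol\mu$ with a unique best action.

After initialization, go through the cells $(i,j)$ whose first reward exceeds their mean. For each of them, present the pair formed by row $i$ and negated column $j$ once. The difference of this pair is $2$ at $(i,j)$ and is $0$ or $1$ elsewhere. The score $T_s(T_s+1)/y_s^2$ is therefore $1/2$ at $(i,j)$ and at least $2$ at the other eligible arms, so $(i,j)$ is pulled.

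The final errors of the cells are independent and identically distributed. Each equals $\xi_1$ if $\xi_1\le0$ and $(\xi_1+\xi_2)/2$ otherwise, so its mean is $-1/\sqrt{8\pi}$. Take $\boldsymbol y=\boldsymbol1-(-\boldsymbol1)$. By the law of large numbers, $|(\hat{\boldsymbol\mu}-\boldsymbol\mu)^\top\boldsymbol y|=\Omega(n^2)$ with probability tending to one. Since $\|\boldsymbol y\|_t^2\le4n^2$, the claim follows. ∎
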